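\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Assum}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}

\title{Sharp limits on learning the typical distribution in the presence of point and collective anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anomaly detectors such as CAPA, due to Fisch, Eckley and Fearnhead, compare each stretch of a series with a typical distribution learned from the same series. We determine how well that distribution can be learned. Suppose that $n$ observations contain up to $K$ collective anomalies, at unknown positions and of total length at most $m$, and up to $q$ arbitrary point anomalies. For Gaussian anomalies in mean and variance, the minimax error for the typical mean is of order
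\[
\frac1n\left(b+\frac{a}{\sqrt{\log(e+a/b)}}\right),\qquad a=\sqrt{Km},\quad b=\sqrt n+q .
\]
We also find the exact rate for the typical variance, and both rates for anomalies with arbitrary distributions. A minimum segment length of two permits consistent estimation even when a fixed fraction of the data is anomalous, which is known to be impossible for length one. No estimator is optimal both against collective anomalies alone and against point anomalies alone. Finally, a detector can match, up to constants, one that is told the typical distribution if and only if $m/n=O(\log(K)/\sqrt K)$. All bounds are unconditional and sharp up to absolute constants.
\end{abstract}

\noindent{\it Keywords:} Epidemic Changepoints, Minimax Lower Bounds, Moment Matching, Outliers, Robust Statistics.

\section{Introduction}\label{sec:Intro}

A collective anomaly is a stretch of a series whose distribution differs from the typical one. Deciding which stretches are anomalous therefore requires knowing what is typical. The CAPA method of \citet{FEF} estimates the typical mean and variance by the median and interquartile range of the whole series, and then minimises a penalised cost. Its consistency theorem (their Theorem 2) has two hypotheses. Their Assumption 2a makes every anomaly strong and isolated enough to be detected. Their Assumption 2b limits each anomaly to $\sqrt n$ observations, so that for a fixed number of anomalies the robust estimates are accurate to order $\sqrt{\log(n)/n}$ (their Lemma 8).

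Later work on epidemic changepoints has replaced the median. \citet{ZY} optimise a profile cost over the typical parameter, and \citet{JM} update it while segmenting. These papers propose and analyse algorithms. They do not show what accuracy is possible when there are many anomalies, some too weak to find. That situation is natural. In the simulation design of \citet{FEF}, anomalies of mean length 30 arrive at a constant rate with random strengths, so most become undetectable as the series grows. The individual transits of a small planet, in their astronomical application, are similarly hidden in the noise.

The closest theory comes from robust statistics and multiple testing. Suppose that $k\le n/4$ individual Gaussian observations have shifted means and unchanged variance. Building on the Fourier approach of \citet{CJ}, \citet{KG} show that for $k\ge\sqrt n$ the minimax error for the typical mean is of order $k/\{n\sqrt{\log(ek^2/n)}\}$. They report an independent derivation by Carpentier and Verzelen, and they treat the variance too, following \citet{CCNT}. If the outlying observations may also change variance, then no estimator is consistent when $k$ is proportional to $n$ \citep{DIKP}.

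For data in \emph{known} batches of size $L$, a fraction $\varepsilon$ of which are arbitrary, \citet{QV} obtain the error $\varepsilon/\sqrt L$. \citet{VKVK} recover the distribution of the parameters of $N$ known Bernoulli batches at rate $\max\{1/L,1/\sqrt{L\log N}\}$, and an elbow of that shape appears below. None of these results covers the model behind CAPA, in which boundaries are unknown, lengths vary, variances change, and outliers occur as well.

Our first contribution is the minimax rate for both typical parameters in this model. Roughly, $K$ collective anomalies of total length $m$ do as much harm as $\sqrt{Km}$ outliers, less a logarithmic factor which point anomalies can take away. Our second contribution is the consequence for detection. For classical changepoints, strong changes can be found however many weak ones are present \citep{VFLR}. We show that the consistency theorem for CAPA has no such extension, for CAPA or for any other method, and we locate the threshold at which the obstruction begins. \citet{RV} answered a question of the same kind for false discovery rate control with an unknown null.

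Section \ref{sec:Model} sets out the model. Section \ref{sec:Inference} describes an estimator whose purpose is to show that our lower bounds are sharp. The minimax results are in Section \ref{sec:Theory}, and Section \ref{sec:Application} applies them to detection. Theorems are proved in the appendix, and lemmata in the supplementary material that follows the references.

\section{A Modelling Framework for Many Anomalies}\label{sec:Model}

Fix integers $K\ge1$, $m\ge 2K$ and $q\ge0$. Let $y_1,\dots,y_n$ be independent, with $y_t$ having distribution
\[
P_t=\begin{cases} Q_k & s_k<t\le e_k,\\ N(\mu_0,\sigma_0^2)&\text{otherwise.}\end{cases}
\]
There are at most $K$ collective anomalies $(s_k,e_k]$. They are disjoint, their total length is at most $m$, and each $Q_k$ differs from $N(\mu_0,\sigma_0^2)$. We impose a minimum segment length of two: $e_k-s_k\ge2$ and $s_{k+1}-e_k\ne1$. Anomalies may thus be adjacent, and nothing is assumed about their strength. We call $(P_1,\dots,P_n)$, with its typical distribution, a \emph{configuration}.

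We observe a random vector $x$ that differs from $y$ in at most $q$ coordinates. These are the point anomalies. As in the replacement model of robust statistics, their positions and values may depend on $y$ and on additional randomness.

We write $\cA(K,m,q)$ for this class, and $\cG(K,m,q)$ for the subclass in which every $Q_k$ is Gaussian, with any mean and variance. With $q=0$, the latter is the model of Section 4.2 of \citet{FEF}, with the conditions above in place of their Assumption 2. Throughout,
\begin{equation}\label{eq:notation}
a=\sqrt{Km},\qquad b=\sqrt n+q,\qquad \lambda=\log\left(e+\frac ab\right),\qquad L=\left\lfloor\frac mK\right\rfloor,\qquad \varepsilon=\frac mn .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{Assum}\label{ass:main}
$m+b\le c_0n$, where $c_0$ is a sufficiently small absolute constant.
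\end{Assum}

The errors of estimates $\hat\mu$ and $\hat\sigma$ are $|\hat\mu-\mu_0|/\sigma_0$ and $|\log(\hat\sigma/\sigma_0)|$. We call $r$ the \emph{minimax rate} over a class if two statements hold. Every estimator has error at least $cr$, with probability at least $1/3$, for some member of the class. Some estimator has error at most $Cr$, with probability at least $0.95$, for every member.

\section{Inference for the Typical Parameters}\label{sec:Inference}

We seek a statistic that responds sharply to the typical parameters but whose \emph{expectation} is bounded, whatever the anomalies are. Such a statistic takes very large values, so even a few windows that straddle a changepoint could ruin it. The following identity deals with such windows without locating any changepoint. For a bounded kernel $f:\mathbb R^2\to\mathbb C$, define
\[
F_f(P)=\iint f\,dP\,dP,\qquad \phi_f(y_1,y_2,y_3)=f(y_1,y_2)+f(y_2,y_3)-f(y_1,y_3).
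\]

\begin{Proposition}\label{Prop:Triple}
For every configuration and every $1<t<n$, we have $\E\,\phi_f(y_{t-1},y_t,y_{t+1})=F_f(P_t)$.
\end{Proposition}

\noindent\textbf{Proof}: By the minimum segment length, $P_t$ equals $P_{t-1}$ or $P_{t+1}$. In the first case the second and third terms of $\phi_f$ cancel in expectation. In the second case the first and third do. The remaining term has expectation $F_f(P_t)$.

\medskip
For $f(x,y)=(x-y)^2/2$, this is the cancellation behind the unbiased variance estimator of \citet{HNX}. We use it with oscillating kernels, and multiply over many triples. Let
\[
T=\lfloor\lambda/4\rfloor\ \text{ for the class }\cG,\qquad T=\min(\lfloor\lambda/4\rfloor,L)\ \text{ for the class }\cA .
\]
There are always two families of kernels. Each has a top frequency $\omega_*$ and consists of the kernels with $\omega=\omega_*/j$, for $j=1,\dots,T$.

If $T\le L$, the families are indexed by $\xi\in\{0,1\}$. Writing $\Phi$ for the standard normal distribution function and $\zeta(x)=\mathbb I\{x\le\xi\}-\Phi(\xi)$, they are
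\begin{equation}\label{eq:kerA}
f(x,y)=1+\frac{\ii\omega}{2}\{\zeta(x)+\zeta(y)\}-\omega^2\zeta(x)\zeta(y),\qquad \omega_*=\sqrt{T/L}.
\end{equation}
If $T>L$, which happens only for $\cG$, put $J=\lfloor T/L\rfloor$ and use
\begin{align}
f(x,y)&=e^{\ii\omega(x+y)/2}\,4^J\sum_{l=0}^J\binom Jl(-1)^l\cos\left((x-y)\sqrt{(J+l)\log2-\omega^2/4}\right),&\omega_*&=\sqrt J,\label{eq:kerB}\\
f(x,y)&=|x-y|^{\ii\omega}\big/\E|\sqrt2Z|^{\ii\omega},&\omega_*&=J.\label{eq:kerC}
\end{align}
Here $Z\sim N(0,1)$, and \eqref{eq:kerC} is read as zero when $x=y$.

The estimator has three steps, in which $\lambda_0$ and $C_2$ are large absolute constants.

\begin{enumerate}
\item \textbf{Pilot.} Let $w=\lceil m^2/(a+b)^2\rceil$, and cut the series into $M=\lfloor n/w\rfloor$ blocks $B$ of length $w$, discarding any remainder. Let $\psi$ clip its argument to $[-3\sqrt w,3\sqrt w]$. For $\xi\in\{0,1\}$ and $p=\Phi(\xi)$, set
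\[
S(z)=\sum_B\psi\Big(\sum_{t\in B}\mathbb I\{x_t\le z\}-wp\Big),\qquad g(p')=\E\,\psi\{\mathrm{Bin}(w,p')-wp\},
\]
and $z_\xi=\inf\{z:S(z)\ge Mg(p)\}$. Put $\tilde\mu=z_0$ and $\tilde\sigma=z_1-z_0$, or $\tilde\sigma=1$ if this is not positive. If $\lambda\le\lambda_0$, return $(\tilde\mu,\tilde\sigma)$.

\item \textbf{Candidates.} Let $h=\varepsilon/(\sqrt{LT}+T)$ and $\Gamma=\{(jhe^{lh},e^{lh}):j,l\in\mathbb Z\}$. The candidates are the points $\theta=(\mu,\sigma)\in\Gamma$ for which $|\tilde\mu-\mu|/\sigma$ and $|\log(\tilde\sigma/\sigma)|$ are both at most $C_2a/n$.

\item \textbf{Selection.} For each candidate, standardise the data to $(x_t-\mu)/\sigma$. Cut them into $\lfloor n/(3L)\rfloor$ windows, each made of $L$ consecutive disjoint triples. Multiply the values of $\phi_f$ over the triples of each window, and let $U_f(\theta)$ be the average of these products. Return a candidate minimising $\max_f|U_f(\theta)-1|$.
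\end{enumerate}

The pilot is a clipped block estimator of the kind studied by \citet{Minsker}. With $O(T^2)$ candidates and $2T$ kernels, the procedure takes $O(n\log(n)^4)$ arithmetic operations and function evaluations. We have not optimised its constants and make no claim about its performance on short series.

\section{Theory for the Typical Mean and Variance}\label{sec:Theory}

\subsection{Anomalies in Mean and Variance}

\begin{Thm}\label{Thm:Gauss}
Under Assumption \ref{ass:main}, the minimax rates over $\cG(K,m,q)$ for $\mu_0$ and $\sigma_0$ are
\[
r_\mu=\frac1n\left(b+\frac a{\sqrt\lambda}\right)\qquad\text{and}\qquad r_\sigma=\frac1n\left(b+\min\left\{\frac a{\sqrt\lambda},\frac m\lambda\right\}\right).
\]
The estimator of Section \ref{sec:Inference} attains both on a single event of probability at least $0.95$.
\end{Thm}

The parametric rate for $\mu_0$ is thus available if and only if $Km=O(n)$ and $q=O(\sqrt n)$. When $q=0$, the accuracy $\sqrt{\log(n)/n}$ required by the analysis of CAPA is available for $\mu_0$ if and only if
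\[
Km=O\{n\log(n)\log\log(n)\}.
\]
For bounded $K$, this allows anomalies of length proportional to $n$, although one anomaly of length $m$ can move the median by order $m/n$. For anomalies of bounded length, it allows only $O(\sqrt{n\log(n)\log\log(n)})$ of them, whatever estimator is used.

Now let $q=0$ and let $K$ and $m$ both be of order $n$. The rates are $\log(n)^{-1/2}$ and $\log(n)^{-1}$, so consistent estimation is possible. It is impossible if segments of length one are allowed \citep{DIKP}. Two is therefore the least minimum segment length at which the typical distribution can be learned.

For $q=0$, the lower bound on $\mu_0$ is essentially that of \citet{KG} applied to block means. Theorem \ref{Thm:Gauss} shows that unknown boundaries, unequal lengths and arbitrary variances cost only a constant factor more, and it gives the exact effect of outliers. The lower bound on $\sigma_0$ uses anomalies in variance alone.

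\subsection{Anomalies with Arbitrary Distributions}

\citet{FEF} point out that anomalous data will seldom belong to the same family as the typical data. This costs exactly one extra term in the rate for the mean.

\begin{Thm}\label{Thm:Arb}
Under Assumption \ref{ass:main}, the minimax rate over $\cA(K,m,q)$, for each of $\mu_0$ and $\sigma_0$, is
\[
\frac1n\left(b+\frac a{\sqrt\lambda}+K\right).
\]
\end{Thm}

Since $K=a/\sqrt{m/K}$, the rates of Theorems \ref{Thm:Gauss} and \ref{Thm:Arb} all coincide when $m/K\ge\lambda$. Once the average length allowed per anomaly reaches $\log(n)$, knowing that the anomalies are Gaussian does not improve the rate.

\subsection{Interaction of Point and Collective Anomalies}

The estimator above is tuned using $K$, $m$ and $q$. Some such knowledge is necessary.

\begin{Thm}\label{Thm:Adapt}
Let Assumption \ref{ass:main} hold and let $1\le q\le a$. Every estimator of $\mu_0$ has error at least $c\sqrt{aq}/n$, with probability at least $1/3$, either for a member of $\cG(K,m,0)$ or for a series with no collective anomalies and at most $q$ point anomalies.
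\end{Thm}

Take $K$ and $m$ of order $n$, and $q$ of order $n/\sqrt{\log(n)}$. With collective anomalies alone, or point anomalies alone, the minimax rate is $\log(n)^{-1/2}$. If only one kind is present but we do not know which, Theorem \ref{Thm:Adapt} forces an error of order at least $\log(n)^{-1/4}$. If both are present, Theorem \ref{Thm:Gauss} gives the rate $\{\log\log(n)\}^{-1/2}$. The harm done by the two kinds together far exceeds the sum of their separate effects.

\section{Application to Anomaly Detection}\label{sec:Application}

We now ask whether strong anomalies can still be found when weak ones are present. Let $q=0$ and fix a length $\ell$. A \emph{$\delta$-target} is a collective anomaly of length $\ell$ which has at least $\ell$ typical observations immediately on each side, and whose distribution is $N(\mu,\sigma_0^2)$ with $|\mu-\mu_0|\ge\delta\sigma_0$.

A procedure that reports a set of intervals is \emph{$\delta$-reliable} if, for every member of $\cG(K,m,0)$, the following holds with probability at least $0.9$: each reported interval meets a collective anomaly, and each $\delta$-target contains a reported interval. This asks little. Other anomalies may be missed, and a single point inside each target is enough.

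\begin{Thm}\label{Thm:Detect}
Let Assumption \ref{ass:main} hold with $q=0$, $K\ge4$ and $2\le\ell\le m/4$. The infimum of the $\delta$ for which a $\delta$-reliable procedure exists is, up to absolute constants,
\begin{equation}\label{eq:detect}
\sqrt{\frac{\log(n/\ell)}{\ell}}+\frac{a}{n\sqrt\lambda}.
\end{equation}
If $\mu_0$ and $\sigma_0$ are known, it is of the order of the first term alone.
\end{Thm}

The first term is the classical scan rate \citep{CW}. The second is the price of learning the typical distribution, and it does not fall as the target grows longer. In the example that proves it, the changepoints around the target can be revealed to the procedure. What cannot be decided is which side of them is typical.

\begin{Corollary}\label{Cor:Oracle}
In the setting of Theorem \ref{Thm:Detect}, the order attained with known typical parameters is attainable without them, uniformly over $2\le\ell\le m/4$, if and only if
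\[
\frac mn=O\left(\frac{\log K}{\sqrt K}\right).
\]
\end{Corollary}

To compare with \citet{FEF}, let $K$ and $m$ be of order $n$, and take $\ell=\lfloor\sqrt n\rfloor$ and $\delta=c/\sqrt{\log(n)}$. Their Assumption 2a asks only for polylogarithmic length at this signal strength, so the target and the gaps beside it meet that requirement by a polynomial margin. Every anomaly in our example also satisfies their Assumption 2b. Yet no procedure is $\delta$-reliable. This does not contradict their theorem, since the other anomalies are weak. It shows that their condition on \emph{all} anomalies cannot be replaced by the same condition on just those to be detected.

\section{Appendix: Proofs}

\subsection{Proof of the Lower Bounds in Theorems \ref{Thm:Gauss} and \ref{Thm:Arb}}

We use two families of densities $p_\tau$: the \emph{location family} $N(\tau,1)$ and the \emph{scale family} $N(0,1/(1+\tau))$. For a probability measure $G$, let $p_G=\int p_\tau^{\otimes L}dG(\tau)$, and define
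\[
D(G,G')^2=\int\frac{(p_G-p_{G'})^2}{p_0^{\otimes L}} .
\]
The first lemma is the usual duality behind moment matching \citep{LNS}.

\begin{Lemma}\label{lemma:Priors}
Let $V$ be a linear space of real continuous functions on a compact interval, containing the constants, and let $0<\eta<1$. Suppose that $|g(\tau_1)-g(\tau_0)|\le\eta\|g\|_\infty$ for all $g\in V$. Then there are probability measures $G_0,G_1$ on the interval with $G_j(\{\tau_j\})\ge1-\eta$ and $\int g\,dG_0=\int g\,dG_1$ for all $g\in V$.
\end{Lemma}

\begin{Lemma}\label{lemma:Mixtures}
The following hold in both families.
\begin{enumerate}
\item[(a)] If $|\tau|\le1/4$ and $r\tau^2\le1$, then $\chi^2(p_\tau^{\otimes r},p_0^{\otimes r})\le2r\tau^2$, and the total variation distance is at most $\sqrt r|\tau|$.
\item[(b)] Let $\rho>0$, with $\rho\le1/4$ in the scale family. If $G$ and $G'$ are supported in $[-\rho/2,\rho/2]$, then
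\[
D(G,G')\le e^{L\rho^2/2}\sum_{k\ge1}\rho^{-k}\left|\int\tau^k\,d(G-G')\right| .
\]
\item[(c)] There is a coupling of $p_G$ and $p_{G'}$ in which the expected number of differing coordinates is at most $\sqrt L\,D(G,G')/2$.
\end{enumerate}
\end{Lemma}

We also use Bernstein's inequalities \citep[Chapter 4]{DL}. A trigonometric polynomial of degree at most $d$ satisfies $\|g'\|_\infty\le d\|g\|_\infty$. An algebraic polynomial of degree at most $d$ on $[-h,h]$ satisfies $|g'(\tau)|\le d\|g\|_\infty/\sqrt{h^2-\tau^2}$.

Call two typical distributions \emph{confusable} if we can construct, on one probability space, a random configuration for each and series $y$ and $y'$ generated from them, with the following property. With probability at least $0.9$, both configurations belong to the class and $y,y'$ differ in at most $q$ places.

Given such a construction, let $x'=y'$. Let $x=y'$ when the two series differ in at most $q$ places, and $x=y$ otherwise. Both are permitted observations, and they coincide on the good event. Conditioning on the configurations shows that, for every Borel set $E$,
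\begin{equation}\label{eq:twopoint}
\begin{gathered}
\Prob(x\in E)\ge0.45\ \text{ for some permitted value of the first configuration, or}\\
\Prob(x'\notin E)\ge0.45\ \text{ for some permitted value of the second.}
\end{gathered}
\end{equation}

\begin{Proposition}\label{Prop:Confuse}
Let $2K\le m\le n$ and $q\le n$. Then $p_0$ and $p_\delta$ are confusable:
\begin{enumerate}
\item[(a)] in both families, without collective anomalies, for $\delta=b/(100n)$;
\item[(b)] in $\cG$, for some $\delta\le1/4$ with $\delta\ge ca/(n\sqrt\lambda)$ in the location family, and with $\delta\ge c\min(a/\sqrt\lambda,m/\lambda)/n$ in the scale family;
\item[(c)] in $\cA$, in both families, for $\delta=K/(400n)$.
\end{enumerate}
\end{Proposition}

\noindent\textbf{Proof of Proposition \ref{Prop:Confuse}}:

\textbf{Part (a).} If $q\le\sqrt n$, then $\sqrt n\delta\le0.02$. By Lemma \ref{lemma:Mixtures}(a), the series can be made equal with probability at least $0.98$. If $q>\sqrt n$, couple each coordinate maximally. The expected number of differences is at most $n\delta\le0.02q$, and Markov's inequality applies.

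\textbf{A block construction.} Put $N=\lfloor n/L\rfloor$ and $\eta=KL/(100n)$. Then
\begin{equation}\label{eq:eta}
\frac{m}{200n}\le\eta\le\frac1{100},\qquad N\eta\le\frac K{100},\qquad N\eta\sqrt L\le\frac a{100}.
\end{equation}
Cut the series into $N$ blocks of length $L$, followed by fewer than $L$ typical observations. Give the blocks independent parameters, drawn from a prior with mass at least $1-\eta$ at the typical value. By Markov's inequality, with probability at least $0.99$ at most $K$ blocks are anomalous. The configuration is then permitted, because $L\ge2$ and $KL\le m$.

If $\sqrt L\delta\le0.01$, the final typical observations of the two series can be made equal with probability at least $0.99$. It then suffices to couple the two mixture distributions of the $N$ blocks so that they differ in at most $q$ places with probability at least $0.98$. Each configuration can afterwards be drawn from its conditional distribution given its series.

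\textbf{Part (b).} Let $d=\lceil\lambda\rceil$. Take $\rho=\sqrt{d/L}$ in the location family and $\rho=\min(\sqrt{d/L},1/4)$ in the scale family. Put $h=\rho/8$ and $\delta=\eta h/(2d)$. Then $\sqrt L\delta\le\eta$. The claimed lower bounds on $\delta$ follow from \eqref{eq:eta}, $L\le m/K$ and $d\le2\lambda$.

As $\delta\le h/2$, a polynomial of degree at most $d$ on $[-h,h]$ satisfies $|g(\delta)-g(0)|\le(2d\delta/h)\|g\|_\infty=\eta\|g\|_\infty$. Lemma \ref{lemma:Priors} gives priors $G_0$ and $G_1$, with mass at least $1-\eta$ at $0$ and $\delta$ respectively, whose first $d$ moments agree. Since $\delta\le\eta h$, their $k$th moments differ by at most $3\eta h^k$ for every $k$. By Lemma \ref{lemma:Mixtures}(b),
\[
D:=D(G_0,G_1)\le3\eta e^{d/2}\sum_{k>d}8^{-k}\le\eta e^{-d}\le\frac{\eta b}a .
\]

\textbf{Case 1}: $q\le\sqrt n$. We have $p_{G_0}\ge p_0^{\otimes L}/2$, so $\chi^2(p_{G_1},p_{G_0})\le2D^2$. The Kullback--Leibler divergence between the $N$-fold products is therefore at most
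\[
2ND^2\le\frac{8(N\eta)(n\eta)}{Km}\le8\cdot10^{-4}.
\]
By Pinsker's inequality, they can be made equal with probability at least $0.98$.

\textbf{Case 2}: $q>\sqrt n$. Now $D\le2\eta q/a$. Couple the blocks independently using Lemma \ref{lemma:Mixtures}(c). By \eqref{eq:eta}, the expected number of differences is at most $N\eta\sqrt L\,q/a\le q/100$, and Markov's inequality applies.

\textbf{Part (c).} Here $\delta=\eta/(4L)$. Write $\sqrt{p_\delta}=\cos(\alpha)\sqrt{p_0}+\sin(\alpha)u$, where $0<\alpha\le\pi/2$ and $u$ is a unit vector of $L^2(\mathbb R)$ orthogonal to $\sqrt{p_0}$. By Lemma \ref{lemma:Mixtures}(a),
\[
2\sin(\alpha/2)=\|\sqrt{p_\delta}-\sqrt{p_0}\|_2\le\chi^2(p_\delta,p_0)^{1/2}\le\sqrt2\,\delta,
\]
so $\alpha\le2\delta$. For each $\vartheta\in[0,2\pi]$, the function $r_\vartheta=\{\cos(\vartheta)\sqrt{p_0}+\sin(\vartheta)u\}^2$ is a probability density. Moreover, $r_0=p_0$ and $r_\alpha=p_\delta$.

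A trigonometric polynomial of degree at most $2L$ satisfies $|g(\alpha)-g(0)|\le2L\alpha\|g\|_\infty\le\eta\|g\|_\infty$. Lemma \ref{lemma:Priors} gives two priors on $\vartheta$, with mass at least $1-\eta$ at $0$ and $\alpha$ respectively, which agree on all such polynomials. For fixed $y_1,\dots,y_L$, the product $\prod_tr_\vartheta(y_t)$ is one of them. The two block mixtures are therefore identical, which proves (c).

\medskip
The means of $p_0$ and $p_\delta$ differ by $\delta$ in the location family. Their log standard deviations differ by $\frac12\log(1+\delta)\ge\delta/4$ in the scale family. Apply \eqref{eq:twopoint} with $E$ the event that $\hat\mu$, or $\log\hat\sigma$, is at least as close to the second value as to the first. Each term in each rate is then a lower bound, up to a constant, and hence so is their sum. For Theorem \ref{Thm:Arb} we also need $a/(n\sqrt\lambda)$ to be a lower bound for $\sigma_0$. This follows from (b) when $\lambda\le m/K$, and from (c) otherwise, as then $a/\sqrt\lambda\le K$.

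\subsection{Proof of the Upper Bounds in Theorems \ref{Thm:Gauss} and \ref{Thm:Arb}}

The constants below do not depend on $c_0$ once it is small, and $c_0$ is fixed last.

\begin{Lemma}\label{lemma:Pilot}
For every member of $\cA(K,m,q)$, with probability at least $0.99$, both pilot errors are at most $C_1(a+b)/n$.
\end{Lemma}

After standardising by $\theta=(\mu,\sigma)$, the typical distribution is $P^\theta=N(u,e^{2v})$, where $u=(\mu_0-\mu)/\sigma$ and $v=\log(\sigma_0/\sigma)$. Each family of kernels measures a discrepancy $\Delta$, namely
\[
\Delta=\Phi\{(\xi-u)e^{-v}\}-\Phi(\xi)\ \text{ for \eqref{eq:kerA}},\qquad \Delta=u\ \text{ for \eqref{eq:kerB}},\qquad\Delta=v\ \text{ for \eqref{eq:kerC}}.
\]

\begin{Lemma}\label{lemma:Kernels}
Every kernel $f$ used by the estimator has the following properties.
\begin{enumerate}
\item[(a)] $|F_f(P)|\le1$ for all Gaussian $P$. For \eqref{eq:kerA}, this holds for all $P$.
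\item[(b)] The product over a window has modulus at most $e^{7T/2}$. Changing one observation changes it by at most $8\sqrt{T/L}\,e^{7T/2}$.
\item[(c)] If $|u|,|v|\le1$, then $|F_f(P^\theta)^L-1|\le C(\sqrt{LT}+T)\max(|u|,|v|)$.
\item[(d)] If $L\omega|\Delta|\le1/4$, then $|F_f(P^\theta)^L-1|\ge L\omega|\Delta|/2$.
\end{enumerate}
\end{Lemma}

If $\lambda\le\lambda_0$, then $a\le e^{\lambda_0}b$, and Lemma \ref{lemma:Pilot} gives all the upper bounds. Assume from now on that $\lambda>\lambda_0$, so that $T\ge1$ and $b/a\le2e^{-\lambda}\le1$. Since $m/(2K)\le L\le m/K$,
\begin{equation}\label{eq:scale}
\frac an\le\frac\varepsilon{\sqrt L}\le\frac{\sqrt2a}n .
\end{equation}

\textbf{Step 1: a fixed kernel and a fixed $\theta$.} There are at least $n/(4L)$ windows. At most $m/(3L)+2K$ of them meet a collective anomaly, which is a fraction of at most $10\varepsilon$.

Let $U^y_f(\theta)$ be the statistic computed from $y$. By Proposition \ref{Prop:Triple} and independence, the product over any window has expectation equal to a product of $L$ values of $F_f$. By Lemma \ref{lemma:Kernels}(a), this has modulus at most one, wherever the changepoints lie. For a window meeting no anomaly it equals $F_f(P^\theta)^L$. Hence
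\[
|\E U^y_f(\theta)-F_f(P^\theta)^L|\le20\varepsilon .
\]
Lemma \ref{lemma:Kernels}(b), \eqref{eq:scale} and $T\le\lambda/4$ give
\begin{align*}
\E|U^y_f(\theta)-\E U^y_f(\theta)|^2&\le\frac{4L}ne^{7T}\le4e^{7T}\varepsilon^2\frac{b^2}{a^2}\le16e^{-\lambda/4}\varepsilon^2,\\
|U_f(\theta)-U^y_f(\theta)|&\le32\sqrt T\,e^{7T/2}\,\frac{q\sqrt L}n\le32\sqrt\lambda\,e^{-\lambda/8}\varepsilon\le\varepsilon,
\end{align*}
where the last inequality holds for large $\lambda_0$. By Chebyshev's inequality, with probability at least $1-16e^{-\lambda/4}$,
\begin{equation}\label{eq:conc}
|U_f(\theta)-F_f(P^\theta)^L|\le22\varepsilon .
\end{equation}

\textbf{Step 2: the selected candidate.} Some $\theta^*\in\Gamma$ has $|u|,|v|\le h$. By \eqref{eq:scale}, $h\le\sqrt2a/n$ and $a/n\le2Th$. On the event of Lemma \ref{lemma:Pilot}, $\theta^*$ is thus a candidate if $C_2$ is large enough. On the same event, every candidate lies in the deterministic set
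\[
\Gamma_0=\{\theta\in\Gamma:|u|,|v|\le C_3a/n\}
\]
for an absolute constant $C_3$. This set has at most $CT^2$ points.

The probability that \eqref{eq:conc} fails for some $\theta\in\Gamma_0$ and some kernel is at most $CT^3e^{-\lambda/4}$, which is below $0.01$ for large $\lambda_0$. We work on the remaining event, which has probability at least $0.98$. Lemma \ref{lemma:Kernels}(c) and \eqref{eq:conc} give $\max_f|U_f(\theta^*)-1|\le C\varepsilon$. The selected candidate $\hat\theta$ does at least as well, so a second use of \eqref{eq:conc} yields
\begin{equation}\label{eq:selected}
|F_f(P^{\hat\theta})^L-1|\le C_4\varepsilon\qquad\text{for every kernel }f.
\end{equation}

\textbf{Step 3: bounding the discrepancies.} Fix a family, let $\Delta$ be its discrepancy at $\hat\theta$, and put $t_j=L\omega_*|\Delta|/j$. We have $L\omega_*\le\sqrt{LT}+T$. Also $|\Delta|\le C\varepsilon/\sqrt L$, because $\hat\theta\in\Gamma_0$. Therefore $t_T\le C\varepsilon\le1/4$.

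Suppose that $t_1>1/4$. As consecutive terms differ by a factor of at most two, some $t_j$ lies in $(1/8,1/4]$. Lemma \ref{lemma:Kernels}(d) and \eqref{eq:selected} then give $1/16<C_4\varepsilon$, which is false for small $c_0$. Hence $t_1\le1/4$, and the same two facts give
\[
|\Delta|\le\frac{2C_4\varepsilon}{L\omega_*}.
\]

\textbf{Case 1}: $T\le L$. The map from $(u,v)$ to the two discrepancies is smooth and fixes the origin. Its Jacobian there has rows $-\Phi'(0)(1,0)$ and $-\Phi'(1)(1,1)$, so it has a Lipschitz inverse on a fixed neighbourhood. For small $c_0$, this neighbourhood contains $(u,v)$ for all $\theta\in\Gamma_0$. Thus $|u|,|v|\le C\varepsilon/\sqrt{LT}$.

\textbf{Case 2}: $T>L$. Since $LJ\ge T/2$, we get $|u|\le C\varepsilon/\sqrt{LT}$ and $|v|\le C\varepsilon/T$.

\medskip
The errors of $\hat\mu$ and $\hat\sigma$ are $|u|e^{-v}\le2|u|$ and $|v|$. By \eqref{eq:scale}, in both cases they are at most
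\[
\frac{Ca}{n\sqrt T}\qquad\text{and}\qquad\frac Cn\min\left(\frac a{\sqrt T},\frac mT\right).
\]
For $\cG$ we have $T\ge\lambda/8$, which proves Theorem \ref{Thm:Gauss}. For $\cA$ we have $T\ge\min(\lambda/8,L)$ and $a/\sqrt L\le\sqrt2K$, which proves Theorem \ref{Thm:Arb}.

\subsection{Proof of Theorem \ref{Thm:Adapt}}

We use the block construction in the location family. Put $s=\frac12\sqrt{q/a}$, $h=s/\sqrt L$ and $\delta=\eta h/(1-\eta)$. Then $\sqrt L\delta\le\eta$, and $\delta\ge c\sqrt{aq}/n$ by \eqref{eq:eta}.

Let $G_0$ be the point mass at zero, so that the first series has no collective anomalies. Let $G_1$ have mass $1-\eta$ at $-\delta$ and mass $\eta$ at $h$. It has mean zero, and its $k$th moment has modulus at most $2\eta h^k$. Lemma \ref{lemma:Mixtures}(b) with $\rho=L^{-1/2}$ gives
\[
D(G_0,G_1)\le2\sqrt e\,\eta\sum_{k\ge2}s^k\le7\eta s^2 .
\]
By Lemma \ref{lemma:Mixtures}(c) and \eqref{eq:eta}, the blocks can be coupled so that the expected number of differences is at most $\frac72N\eta\sqrt L\,s^2\le q/100$. The typical means $0$ and $-\delta$ are therefore confusable. In \eqref{eq:twopoint}, only the first series receives point anomalies, so the theorem follows.

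\subsection{Proof of Theorem \ref{Thm:Detect} and Corollary \ref{Cor:Oracle}}

\textbf{Upper bound.} Cut the series into at most $2n/\ell$ blocks of length $\lceil\ell/2\rceil$, discarding any remainder. Every target contains a whole block. By a Gaussian tail bound and a union bound, with probability at least $0.95$ every block that is wholly typical or inside a target has a sample mean within $\sigma_0\gamma$ of its expectation, where $\gamma=C\sqrt{\log(n/\ell)/\ell}$.

By Theorem \ref{Thm:Gauss}, with probability at least $0.95$ we have $|\hat\mu-\mu_0|\le C_5r_\mu\sigma_0$ and $1/2\le\hat\sigma/\sigma_0\le2$. Report the blocks whose sample mean is further than $2\hat\sigma(\gamma+C_5r_\mu)$ from $\hat\mu$. This procedure is $6(\gamma+C_5r_\mu)$-reliable, and the term $n^{-1/2}$ in $r_\mu$ is absorbed by $\gamma$. With known parameters, use them instead and omit $r_\mu$.

\textbf{First lower bound.} Let the typical distribution be $N(0,1)$. Compare a series without anomalies to one with a single target of mean $\delta$, placed uniformly in one of $R=\lfloor n/\ell\rfloor-2$ disjoint interior positions. The $\chi^2$ divergence is $(e^{\ell\delta^2}-1)/R$. This is at most one when $\ell\delta^2\le\log R$, so the total variation distance is then at most $1/2$. A reliable procedure reports something with probability at most $0.1$ in the first case and at least $0.9$ in the second, which is impossible.

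\textbf{Second lower bound.} Apply Proposition \ref{Prop:Confuse}(b), in the location family, to the last $n-3\ell$ observations, with limits $\lfloor K/2\rfloor$ and $\lfloor m/2\rfloor$. This gives confusable typical means $0$ and $\delta\ge ca/(n\sqrt\lambda)$. In front of both series, place the same three stretches of length $\ell$, with unit variance and means $0$, $\delta$ and $0$.

If the typical mean is $0$, the middle stretch is a $\delta$-target. If it is $\delta$, the middle stretch is typical and the outer two are anomalies. The limits $K$ and $m$ are respected, since $2\le K/2$ and $2\ell\le m/2$. Let $E$ be the event that no reported interval lies inside the middle stretch. Reliability requires $\Prob(x\in E)\le0.1$ in the first case and $\Prob(x'\notin E)\le0.1$ in the second. This contradicts \eqref{eq:twopoint}.

\textbf{The corollary.} The first term of \eqref{eq:detect} is smallest at $\ell=\lfloor m/4\rfloor$. There, the squared ratio of the second term to the first is of order
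\[
\frac{K\varepsilon^2}{\log(1/\varepsilon)\log(e+\sqrt{K\varepsilon})}.
\]
This is bounded if $\varepsilon\le K^{-1/2}$. Otherwise the second logarithm is of order $\log K$ and the first is at most $\log K$, so boundedness forces $\varepsilon=O(\log(K)/\sqrt K)$. Conversely, under that condition and $\varepsilon\le c_0$, the first logarithm is also of order $\log K$, and the ratio is bounded.

\section{Supplementary Material}

\subsection{Proofs of the Lemmata for the Lower Bounds}

\textbf{Proof of Lemma \ref{lemma:Priors}}: By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\nu$, of total variation norm at most $\eta$, with $\int g\,d\nu=g(\tau_1)-g(\tau_0)$ on $V$. Taking $g=1$ shows that its positive and negative parts have the same mass $\kappa\le\eta/2$. Write $[\tau]$ for the point mass at $\tau$, and put $\kappa'=\eta-(1-\eta)\kappa\ge0$. The measures
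\[
G_0=(1-\eta)([\tau_0]+\nu^+)+\kappa'[\tau_0],\qquad G_1=(1-\eta)([\tau_1]+\nu^-)+\kappa'[\tau_0]
\]
have the required properties.

\medskip\noindent
\textbf{Proof of Lemma \ref{lemma:Mixtures}}: The ratio $p_\tau(y)/p_0(y)$ is $e^{\tau y-\tau^2/2}$ in the location family and $(1+\tau)^{1/2}e^{-\tau y^2/2}$ in the scale family. The first is entire in $\tau$ and the second is analytic for $|\tau|<1$. For complex $\tau$, the squared norm in $L^2(p_0)$ is $e^{|\tau|^2}$ in the location family. In the scale family, for $|\tau|\le1/4$, it is
\[
\frac{|1+\tau|}{\sqrt{1+2\,\mathrm{Re}\,\tau}}=\left(1+\frac{|\tau|^2}{1+2\,\mathrm{Re}\,\tau}\right)^{1/2}\le e^{|\tau|^2}.
\]

(a) These bounds give $\chi^2\le e^{r\tau^2}-1\le2r\tau^2$. The total variation distance is at most $\frac12\sqrt{\chi^2}$.

(b) Expand $p_\tau^{\otimes L}/p_0^{\otimes L}=\sum_k\tau^k\Lambda_k$. Cauchy's formula on $|\tau|=\rho$ and Minkowski's inequality show that $\Lambda_k$ has norm at most $e^{L\rho^2/2}\rho^{-k}$ in $L^2(p_0^{\otimes L})$. Integrate the series against $G-G'$ and apply the triangle inequality.

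(c) The Hamming distance is a lower semicontinuous metric on $\mathbb R^L$. By the Kantorovich--Rubinstein theorem \citep[Theorems 1.3 and 1.14]{Villani}, its least expectation over couplings is attained and equals the supremum of $\int g\,(p_G-p_{G'})$ over measurable $g$ that are 1-Lipschitz for this metric. Any such $g$ has variance at most $L/4$ under a product measure \citep[Corollary 3.2]{BLM}. Subtract its mean under $p_0^{\otimes L}$ and apply the Cauchy--Schwarz inequality. The integral is then at most $\sqrt L\,D(G,G')/2$.

\subsection{Proofs of the Lemmata for the Upper Bounds}

\textbf{Proof of Lemma \ref{lemma:Pilot}}: Let $R=(a+b)/n$. The definition of $w$ gives $w\le\lceil m/K\rceil\le m$ and $\sqrt w\le1+m/(a+b)$. Since also $a\le m$,
\[
\frac m{\sqrt w}\le a+b,\qquad K\sqrt w\le\sqrt2a,\qquad R\sqrt w\le2c_0,\qquad Mw\ge\frac n2 .
\]
Fix $\xi$, and let $X\sim\mathrm{Bin}(w-1,p')$. Differentiating the binomial probabilities gives
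\[
g'(p')=w\,\E\{\psi(X+1-wp)-\psi(X-wp)\}.
\]
Suppose that $|p'-p|\le w^{-1/2}$. With probability at least $3/4$ we have $|X-\E X|\le\sqrt w$. Both arguments of $\psi$ then have modulus at most $2\sqrt w+1\le3\sqrt w$. As $\psi$ is nondecreasing, $g'(p')\ge3w/4$.

Let $F_0$ be the typical distribution function, and fix $z$. We compare $S(z)$ with $Mg(F_0(z))$. Point anomalies change $S(z)$ by at most $q$. At most $m/w+2K$ blocks meet a collective anomaly, and each changes the expectation by at most $6\sqrt w$. Since $\psi$ is 1-Lipschitz, the statistic computed from $y$ has variance at most $n/4$. Hence, with probability at least $1-1/400$,
\[
|S(z)-Mg(F_0(z))|\le q+6(a+b)+17a+10\sqrt n\le23(a+b).
\]
Apply this at the points $z^\pm$ with $F_0(z^\pm)=p\pm64R$. For small $c_0$ we have $64R\le w^{-1/2}$, so
\[
M|g(p\pm64R)-g(p)|\ge\frac{3n}8\cdot64R=24(a+b).
\]
Thus $S(z^-)<Mg(p)<S(z^+)$. As $S$ is nondecreasing, $z_\xi\in[z^-,z^+]$, and therefore $|z_\xi-\mu_0-\xi\sigma_0|\le CR\sigma_0$. This holds for both values of $\xi$ with probability at least $0.99$, which proves the lemma.

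\medskip\noindent
\textbf{Proof of Lemma \ref{lemma:Kernels}}: We use the inequality $|z^L-z'^L|\le L|z-z'|$, valid for $|z|,|z'|\le1$.

\textbf{Case 1}: the kernels \eqref{eq:kerA}. Here $\omega\le1$ and $|\zeta|\le1$. With $s=\omega\int\zeta\,dP$, we have
\[
F_f(P)=1+\ii s-s^2,\qquad|F_f(P)|^2=1-s^2+s^4\le1,
\]
which is (a). Writing $\zeta_1,\zeta_2,\zeta_3$ for the values of $\zeta$ on a triple,
\[
\phi_f=1+\ii\omega\zeta_2-\omega^2(\zeta_1\zeta_2+\zeta_2\zeta_3-\zeta_1\zeta_3).
\]
Hence $|\phi_f|^2\le(1+3\omega^2)^2+\omega^2\le e^{7\omega^2}$ and $|\phi_f-1|\le4\omega$. Since $L\omega^2\le T$, this proves (b).

For $P=P^\theta$ we have $s=\omega\Delta$. Then (c) follows from $|F_f(P^\theta)^L-1|\le2L|s|$ and $|\Delta|\le C\max(|u|,|v|)$. For (d), put $t=L|s|\le1/4$. Taylor's theorem gives $|F_f(P^\theta)-e^{\ii s}|\le s^2$, so
\[
|F_f(P^\theta)^L-1|\ge2\sin(t/2)-Ls^2\ge0.99t-t/4\ge t/2 .
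\]

\textbf{Case 2}: the kernels \eqref{eq:kerB} and \eqref{eq:kerC}. Let $x$ and $y$ be independent with distribution $P=N(u,V)$, where $V=e^{2v}$. Then $(x+y)/2\sim N(u,V/2)$ and $x-y\sim N(0,2V)$ are independent. The exponential in \eqref{eq:kerB}, multiplied by the $l$th cosine, therefore has expectation $e^{\ii\omega u}2^{-(J+l)V}$. Summing over $l$ gives
\[
F_f(P)=e^{\ii\omega u}\left\{4\cdot2^{-V}(1-2^{-V})\right\}^J=e^{\ii\omega u}\left\{1-(1-2^{1-V})^2\right\}^J .
\]
For \eqref{eq:kerC}, scaling gives $F_f(P)=e^{\ii\omega v}$. In both cases $F_f(P)$ is $e^{\ii\omega\Delta}$ times a number in $[0,1]$, which proves (a). It also proves (d), since for $0\le t\le1/4$ the ray at angle $\pm t$ is at distance $\sin t\ge t/2$ from the point one.

When $|u|,|v|\le1$, we have $|F_f(P)-1|\le\sqrt J|u|+CJv^2$ for \eqref{eq:kerB} and $|F_f(P)-1|\le J|v|$ for \eqref{eq:kerC}. As $LJ\le T$, this proves (c).

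Finally, $|f|\le8^J$ for \eqref{eq:kerB}. For \eqref{eq:kerC}, we have $\E|Z|^{\ii\omega}=2^{\ii\omega/2}\Gamma(\frac12+\frac{\ii\omega}2)/\sqrt\pi$, where $\Gamma$ now denotes the gamma function. The identity $|\Gamma(\frac12+\ii y)|^2=\pi/\cosh(\pi y)$ then gives $|f|\le\cosh(\pi\omega/2)^{1/2}\le8^J$. In both cases $|\phi_f|\le3\cdot8^J\le e^{7J/2}$. The product over a window thus has modulus at most $e^{7T/2}$. It changes by at most $2e^{7T/2}$ when an observation changes, which proves (b) because $T>L$.

\end{document}
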